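# Online Bidding with (1+ε)-Competitive Regret for Return-on-Spend Constrained Advertisers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a value-maximizing advertiser who bids in $T$ truthful auctions under a return-on-spend (RoS) constraint. Near-optimal regret is known for i.i.d. auctions. We give a near-optimal guarantee for every individual sequence of auctions.

Let $R_D$ be the regret of the best clairvoyant bidder that meets the RoS target on every time window up to an additive tolerance $D$. We give a deterministic online algorithm with regret at most $(1+\epsilon)R_D+1$ that meets the target on every window up to $O(D\epsilon^{-1}\log T)$. It observes only its values and the outcomes of its own bids, and it needs no stochastic or strict-feasibility assumption. We prove that the factor $\epsilon^{-1}\log T$ is optimal.

We also give a parameter-free algorithm that satisfies RoS and budget constraints exactly on every sequence. If truthful bidding earns surplus at a steady rate, its regret is at most $(1+o(1))R_D+D\,\mathrm{polylog}(T)$ for all admissible $D$ at once.

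Both algorithms center an exponential dual update at a running average of its own past prices. The analysis charges every move of the price in the wrong direction to a loss that the clairvoyant bidder also suffers.

## 1 Introduction

Advertisers commonly delegate their bidding to an auto-bidder. They ask it to maximize value subject to a return-on-spend (RoS) target, which bounds the ratio of value to payment from below, and often subject to a budget as well.

Feng, Padmanabhan, and Wang [FPW23] analyzed this problem for i.i.d. truthful auctions. They obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ violation of the RoS constraint. When truthful bidding earns a constant expected surplus, they obtained $O(\sqrt T\log T)$ regret with no violation of either constraint.

Real traffic has daily cycles, bursts, and competitors who adapt. On arbitrary sequences, regret and violation cannot both be sublinear (cf. [MTY09, BG19]). The hindsight optimum may, for instance, run a deficit for half the horizon because it knows that a surplus will follow. Existing results therefore assume a particular input model, settle for a fraction of the optimum, or weaken the benchmark.

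We start from the fact that an advertiser checks its RoS over many reporting periods. We accordingly ask a bidder to meet the target on *every window of rounds*, up to an additive tolerance. The input then forces some regret even on a bidder who knows the whole sequence. This paper determines how much more an online bidder has to pay.

### 1.1 Results and Techniques

Let $R_D$ denote the regret, relative to the usual hindsight optimum, of the best clairvoyant bidder with tolerance $D$.

**Theorem 1.1** (Informal; see Theorems 3.1 and 3.8). *For all $D\ge1$ and $\epsilon\in(0,1]$, there is a deterministic online algorithm that, on every input, has regret at most $(1+\epsilon)R_D+1$ and violates the RoS constraint by $O(D\epsilon^{-1}\log T)$ on every window. The factor $\epsilon^{-1}\log T$ is optimal, even for randomized algorithms that see each auction before bidding.*

**Theorem 1.2** (Informal; see Theorem 5.1). *There is an algorithm that knows only the horizon and the budget and never violates the RoS or budget constraint. Suppose truthful bidding earns surplus at a constant rate on every window, up to an additive $D$. Then the regret is at most $(1+o(1))R_D+O(D\log^8T)$, where the clairvoyant now has tolerance $D$ for both constraints.*

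These theorems reduce the analysis of online bidding in any input model to bounding the offline quantity $R_D$. For example, suppose the same $q$ auctions recur every day in an adversarial order. Theorem 1.1 gives regret at most $1$ with violation $O(q\log T)$, and Theorem 1.2 gives regret $\tilde O(q)$ without knowing $q$. The bound of [BLM23] for periodic inputs under budget constraints is $O(\sqrt{qT})$. For i.i.d. inputs we recover the guarantees of [FPW23] up to logarithmic factors. The guarantee is relative: if $R_D$ is linear in $T$, so is our regret bound.

As in [FPW23], each bid is the best response to a dual variable, which we call the *price*. Their price is a fixed exponential function of the RoS balance. It keeps fluctuating with the balance, even on inputs where the clairvoyant loses nothing. We instead add a two-sided exponential function of the balance to a running average of past prices. This gives a nonlinear proportional-integral controller, and its analysis has three parts.

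1. Our loss relative to the clairvoyant is a small multiple of the total distance between our prices and the optimal price.
2. A constant fraction of this distance comes from *wrong-way* updates. In these we ran a deficit although our price was too high, or a surplus although it was too low.
3. We update only after the balance has moved by about $4D$, which is more than the clairvoyant can absorb. Each wrong-way update therefore certifies a proportional loss for the clairvoyant.

The remaining terms are proportional to the optimal price, which is unbounded without strict feasibility. We cancel them with the value gained while the price climbs to that level.

### 1.2 Related Work

The model, the bidding rule, the bound of $1/\lambda$ on the deficit of one round, and the use of truthful bids to build a buffer are from [FPW23]. That paper builds on the dual mirror descent of [BLM23]. Polylogarithmic regret is known for structured i.i.d. inputs [ACSZ24, CZM+26]. Without a surplus assumption, a strict RoS constraint can force linear regret even on i.i.d. inputs [VS25].

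For adversarial inputs, [CSCM26] obtain a $\gamma/(1+\gamma)$ fraction of the optimum, where $\gamma$ is a feasibility margin that must hold in every round. In our problem that margin is zero as soon as one auction offers no surplus. The work [LPSZ24] competes with per-round pacing multipliers, with regret that depends on their path length.

The closest benchmarks are those of Neely [Nee10] and Braverman et al. [BLMSX25, BLMSX26]. Neely competes with a finite-lookahead policy on arbitrary sample paths. His loss per round is inversely proportional to the allowed backlog, whether or not that policy loses anything. For budgets, [BLMSX26] obtain regret $O(D\sqrt{\log F})$ against $F$ given experts whose spending stays within $D$ of a schedule. They use full information, fractional allocations, and a bounded reward-to-cost ratio. We compare with all offline strategies and bound our regret by theirs.

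Several of our ingredients have precedents. Comparing online and offline *losses* appears in buffer management [KM03]. For stochastic queues, two-sided exponential potentials appear in [Nee07], and centering at the optimal multiplier appears in [HN11]. Centering a parameter-free learner at the average of its iterates is an idea of [CO18]. Linear PID controllers for pacing are analyzed in [BLMS22].

## 2 Preliminaries

There are $T\ge2$ rounds. Round $t$ has a value $v_t\in[0,1]$ and a truthful auction. Its allocation rule $x_t:\mathbb R_{\ge0}\to[0,1]$ is nondecreasing, and its payment is $p_t(b)=bx_t(b)-\int_0^bx_t\in[0,1]$ [Mye81]. The bidder sees $v_t$, bids $b_t$, and then sees $x_t(b_t)$ and $p_t(b_t)$. The sequence is arbitrary and may depend on past bids. All benchmarks refer to the realized sequence.

We normalize the RoS target to $1$. The budget, when there is one, is $\rho T$ with $\rho\in(0,1]$. Put
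$$f_t(b)=v_tx_t(b),\qquad g_t(b)=f_t(b)-p_t(b),\qquad h_t(b)=\rho-p_t(b).$$
We omit the argument when it is our own bid. The RoS constraint is $\sum_tg_t\ge0$, and the budget constraint is $\sum_th_t\ge0$. By truthfulness, for $\lambda,\mu\ge0$ not both zero,
$$b=\frac{1+\lambda}{\lambda+\mu}\,v_t\quad\text{maximizes}\quad f_t(b)+\lambda g_t(b)+\mu h_t(b).\tag{2.1}$$
There is no budget until Section 5.

**Analysis setup.** A *window* is an interval of rounds. The *window violation* is $\mathsf{Viol}(g)=\max_I\left(-\sum_{t\in I}g_t\right)^+$, where $I$ ranges over windows.

A *plan* chooses, in hindsight, a finitely supported distribution over bids for each round. We write $f_t^*,g_t^*,h_t^*$ for its expected outcomes and $F^*=\sum_tf_t^*$ for its reward. Define
$$\mathsf{Opt}=\sup\Big\{F^*:\sum_tg_t^*\ge0\Big\},\qquad \mathsf{Opt}_D=\sup\{F^*:\mathsf{Viol}(g^*)\le D\},\qquad R_D=(\mathsf{Opt}-\mathsf{Opt}_D)^+.$$
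An algorithm has $\mathsf{Reward}=\sum_tf_t$ and $\mathsf{Regret}=\mathsf{Opt}-\mathsf{Reward}$.

The outcomes of plans form a convex set. Hence strong Lagrangian duality holds, with attained multipliers, whenever some plan satisfies the constraints strictly. We write $\phi_t(u)=\sup_b\{f_t(b)+ug_t(b)\}$. Bidding zero shows that $\phi_t(u)\ge0$ for $u\ge0$.

For a sequence $u$, let $\mathrm{Var}_I(u)$ be the sum of $|u_{t+1}-u_t|$ over consecutive indices in $I$. We omit $I$ when it is the whole index set. We use two elementary facts.

**Fact 2.1** (Summation by parts). *If all window sums of $\xi$ inside $I$ lie in $[-M,M]$, then $\left|\sum_{t\in I}(u_t-u_s)\xi_t\right|\le M\,\mathrm{Var}_I(u)$ for every $s\in I$.*

**Fact 2.2.** *If $\mathsf{Viol}(g^*)\le D$, there is a sequence $\tilde g_t\le g_t^*$ whose window sums all lie in $[-D,D]$.*

For Fact 2.2, set $\omega_0=0$ and $\omega_t=(\omega_{t-1}-g_t^*)^+\in[0,D]$, and take $\tilde g_t=\omega_{t-1}-\omega_t$.

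## 3 Bidding Under an Approximate RoS Constraint on Every Window

**Updating the bid.** Given a price $\lambda_t>0$, we bid as in (2.1) with $\mu=0$. Then $f_t+\lambda_tg_t=\phi_t(\lambda_t)\ge0$, so $g_t\ge-1/\lambda_t$.

**Updating the dual variable.** Whenever the RoS balance has moved by $\Delta=4D$, we emit a *deficit signal* $z=+1$ or a *surplus signal* $z=-1$. The price changes only at signals. It is an *anchor* $a$, which averages past prices, plus an offset $w$. The offset keeps a debt counter $Q$ between $0$ and about $\alpha n$, where $n$ is the slowly growing memory of the average. The variable $\Lambda$ records the scale that the price has reached.

> **Algorithm 3.1.** Bidding under an approximate RoS constraint.
>
> **Input:** horizon $T$, tolerance $D\ge1$, accuracy $\epsilon\in(0,1]$.
>
> **Parameters:** $\Delta=4D$, $\alpha=\epsilon/180$, $\kappa=\alpha/400$, $\delta=\kappa/(16DT)$.
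>
> **Initialize:** $\chi=Q=a=0$, $\Lambda=\delta$, $n=2/\alpha^2$, and $N=2\alpha^{-2}\ln(eT)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $w=3\Lambda\big(e^{\alpha Q-\alpha^2n}-e^{-\alpha Q}\big)$, $y=a+w$, and $\lambda_t=\max(y,\delta)$.
> 2. Bid $b_t=(1+1/\lambda_t)v_t$ and observe $g_t$.
> 3. Add $g_t$ to $\chi$. Set $z_t=+1$ if $\chi\le-\Delta$, $z_t=-1$ if $\chi\ge\Delta$, and $z_t=0$ otherwise. Add $\Delta z_t$ to $\chi$.
> 4. If $z_t\ne0$, take one of the following steps.
>    - *Raise:* if $z_t=+1$ and $y\ge\Lambda$, set $\Lambda\leftarrow(1+\kappa)\Lambda$.
>    - *Discard:* if $z_t=-1$ and $y\le0$, do nothing.
>    - *Regular step:* otherwise, set $Q\leftarrow Q+z_t$, $a\leftarrow(a+w/n)^+$, and then $n\leftarrow\min(n+\frac12,N)$.

We call lines 1, 3, and 4 *the controller*. If $\chi_t$ is the value of $\chi$ after round $t$, then
$$g_t=-\Delta z_t+\chi_t-\chi_{t-1},\qquad|\chi_t|<\Delta.\tag{3.1}$$
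The signals cut the rounds into *phases*, each ending with a signal, possibly followed by an incomplete phase. The price is constant in a phase. Since $|\chi|<1$ when a phase starts, a phase $I$ that ends with signal $z$ satisfies
$$-z\sum_{t\in I}g_t\ge\Delta-1.\tag{3.2}$$
Window sums of $g$ inside a phase are at most $2\Delta+1$ in absolute value.

### 3.1 Analysis of Algorithm 3.1

**Theorem 3.1.** *On every input, Algorithm 3.1 satisfies:*

1. $\mathsf{Viol}(g)=O(D\epsilon^{-1}\log T)$;
2. $\mathsf{Regret}\le(1+\epsilon)R_D+1$;
3. $\mathsf{Reward}\ge\mathsf{Opt}_D-\epsilon(\mathsf{Opt}_{D'}-\mathsf{Opt}_D)-1$, *where* $D'=4DN=O(D\epsilon^{-2}\log T)$.

Part 3 is useful for drifting inputs, where $R_D$ may be large. It says that we lose only an $\epsilon$ fraction of what the clairvoyant would gain from a moderately larger tolerance.

Lemmas 3.2–3.6 concern the controller alone. They hold for any input of at most $T$ numbers $g_t\in[-1,1]$ and any parameters with $\Delta=4D\ge4$, $0<\kappa\le\alpha\le1/50$, and $\delta>0$. We use this generality in Section 5. Define
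$$c=3\Lambda\big(e^{\alpha Q-\alpha^2n}+e^{-\alpha Q}\big)\ge|w|.$$

### 3.2 Bound on Constraint Violation of Algorithm 3.1

**Lemma 3.2.** *At all times, $0\le Q\le\alpha n+1$, $0\le a\le2\Lambda$, $y\le2\Lambda$, and $c\le7\Lambda$. A regular step moves $y$ by at most $2\alpha c$.*

*Proof.* We use induction. The bound on $c$ follows from the bounds on $Q$. Recall that $\alpha^2n\ge2$. If $Q=0$, then $w<-2\Lambda$, so $y<0$. If $Q\ge\alpha n$, then $y\ge w>\Lambda$. Hence regular steps keep the integer $Q$ in the stated range.

In a regular step, the new anchor is the positive part of a convex combination of $a$ and $y$, so it lies in $[0,2\Lambda]$. It moves by at most $|w|/n\le\alpha^2c/2$, while $w$ moves by at most $(\alpha+\alpha^2)c$. Thus $y$ moves by at most $2\alpha c$. If $z=+1$, the new $y$ is at most $\Lambda+14\alpha\Lambda\le2\Lambda$. If $z=-1$, then $w$ falls by at least $\alpha c/2$, so $y$ falls.

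Finally, a raise replaces $y$ by $a+(1+\kappa)w\le(1+\kappa)y$. ∎

**Lemma 3.3.** *Let $\hat g_t=g_t-\Delta$ if round $t$ ends with a discard, and $\hat g_t=g_t$ otherwise. If there are $k$ raises, all window sums of $\hat g$ lie in $[-B,B]$, where $B=\Delta(\alpha N+k+3)$. In particular, $\mathsf{Viol}(g)\le B$.*

*Proof.* By (3.1), a window sum of $\hat g$ equals the change in $\chi$, minus $\Delta$ times the change in $Q$, minus $\Delta$ times the number of raises. Apply Lemma 3.2. ∎

### 3.3 Bound on Regret of Algorithm 3.1

Number the regular steps $j=1,\dots,J$. A subscript $j$ denotes the signal of step $j$ or the state just before it, and $J+1$ denotes the final state. Let $\bar\Lambda$ be the final value of $\Lambda$, and let $Z=\sum_{j\le J}c_j$. We first bound the cost of the controller in terms of $Z$.

**Lemma 3.4.** *The total movement of the price is at most $2\alpha Z+7\bar\Lambda$, and*
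$$\sum_t\lambda_tg_t\le\Delta\Big(7\alpha Z+\frac{8\bar\Lambda}{\alpha}-\frac{\bar\Lambda}{\kappa}+\frac{2\delta T}{\kappa}\Big).$$

*Proof.* A raise changes each of $y$ and $c$ by at most $7$ times the increase in $\Lambda$. Together with Lemma 3.2, this bounds the movement.

Since $e^x\le1+x+x^2$ for $|x|\le1$, regular step $j$ increases $c$ by at most $\alpha z_jw_j+\alpha^2c_j$. Initially $c\le7\delta$, and $c$ stays positive. Therefore
$$-\sum_jz_jw_j\le\alpha Z+7\bar\Lambda/\alpha.\tag{3.3}$$

Let $\hat u_1,\dots,\hat u_J\ge0$ be arbitrary. As $z_j=Q_{j+1}-Q_j$ and $Q_1=0$, summation by parts gives
$$\sum_jz_j(a_j-\hat u_j)=Q_{J+1}(a_{J+1}-\hat u_J)-\sum_{j\le J}Q_{j+1}(a_{j+1}-a_j)+\sum_{j<J}Q_{j+1}(\hat u_{j+1}-\hat u_j).$$
We have $0\le Q_{j+1}\le2\alpha n_j$ and $|a_{j+1}-a_j|\le c_j/n_j$. Combining with (3.3),
$$-\sum_jz_j(y_j-\hat u_j)\le3\alpha Z+\frac{7\bar\Lambda}{\alpha}+2\alpha N\,\mathrm{Var}(\hat u)+2\alpha n_J(\hat u_J-a_{J+1})^+.\tag{3.4}$$

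At a regular step, $z\lambda\ge zy-\delta$. At a discard, $z\lambda=-\delta$. At a raise, $z\lambda\ge\Lambda$, which is $1/\kappa$ times the increase in $\Lambda$. Taking $\hat u\equiv0$ in (3.4), we get
$$-\sum_tz_t\lambda_t\le3\alpha Z+7\bar\Lambda/\alpha+\delta T-(\bar\Lambda-\delta)/\kappa.$$
By Fact 2.1 and $\lambda_1=\delta\le\bar\Lambda$, we also have $\sum_t\lambda_t(\chi_t-\chi_{t-1})\le2\Delta(2\alpha Z+8\bar\Lambda)$. The claim now follows from (3.1). ∎

Next we bound $Z$ by the wrong-way steps, which push the price away from a given target.

**Lemma 3.5.** *For targets $\hat u_1,\dots,\hat u_J\ge0$, let*
$$W=\sum_j\big(z_j(y_j-\hat u_j)\big)^+,\qquad A=2\hat u_1/\alpha^2+N\,\mathrm{Var}(\hat u).$$
*Then $Z\le12W+5A+18\bar\Lambda/\alpha^2$.*

*Proof.* Let $Y=\sum_j|y_j-\hat u_j|$. The anchor update gives
$$n_j|a_{j+1}-\hat u_j|\le(n_j-1)|a_j-\hat u_j|+|y_j-\hat u_j|.$$
The quantity $(n_j-\frac12)|a_j-\hat u_j|$ is at most $2\hat u_1/\alpha^2$ for $j=1$. For $j\ge2$ it is at most $n_{j-1}|a_j-\hat u_{j-1}|+N|\hat u_j-\hat u_{j-1}|$. Summing over $j$,
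$$n_J|a_{J+1}-\hat u_J|+\tfrac12\sum_j|a_j-\hat u_j|\le Y+A.\tag{3.5}$$
In particular, $\sum_j|w_j|=\sum_j|y_j-a_j|\le3Y+2A$.

The smaller of the two terms of $c$ is at most their geometric mean, so $c-|w|\le6\Lambda e^{-\alpha^2n/2}$. Moreover,
$$\sum_je^{-\alpha^2n_j/2}\le\sum_{i\ge0}e^{-1-\alpha^2i/4}+Te^{-\alpha^2N/2}\le2/\alpha^2.$$
Hence
$$Z\le3Y+2A+12\bar\Lambda/\alpha^2.\tag{3.6}$$

Since $|x|=2x^+-x$, we have $Y=2W-\sum_jz_j(y_j-\hat u_j)$. Applying (3.4), (3.5), and (3.6) yields
$$Y\le2W+11\alpha Y+10\alpha A+43\bar\Lambda/\alpha.$$
So $Y\le4W+A+86\bar\Lambda/\alpha$. Substituting this into (3.6) proves the lemma. ∎

The next lemma lets us charge each wrong-way step to the clairvoyant.

**Lemma 3.6.** *Suppose all window sums of $\tilde g$ lie in $[-D,D]$. Let $I$ be the phase that ends with regular step $j$. Let $u_t\in\mathbb R$ and $r_t\ge0$ satisfy*
$$(u_t-\lambda_t)(g_t-\tilde g_t)\le r_t\qquad\text{for all }t\in I.\tag{3.7}$$
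*Let $\hat u_j=u_s^+$, where $s$ is the last round of $I$. Then*
$$\big(z_j(y_j-\hat u_j)\big)^+\le\frac1{2D}\sum_{t\in I}r_t+5\,\mathrm{Var}_I(u)+\delta.$$

*Proof.* We may assume that $z_j(y_j-\hat u_j)>\delta$. Let $\lambda=\max(y_j,\delta)$ be the price on $I$. Then
$$z_j(\lambda-u_s)\ge z_j(y_j-\hat u_j)-\delta>0.$$
This is immediate for $z_j=+1$. For $z_j=-1$ it holds because $\hat u_j>y_j>0$, so $u_s=\hat u_j$.

By (3.2), $-z_j\sum_I(g_t-\tilde g_t)\ge\Delta-1-D\ge2D$. Window sums of $g-\tilde g$ inside $I$ are at most $2\Delta+1+D\le10D$ in absolute value. Summing (3.7) and applying Fact 2.1 gives
$$\sum_Ir_t\ge2D\,z_j(\lambda-u_s)-10D\,\mathrm{Var}_I(u).\qquad∎$$

**Proposition 3.7.** *For every plan with $\mathsf{Viol}(g^*)\le D$ and all $u_1,\dots,u_T\ge0$, Algorithm 3.1 satisfies*
$$F^*-\mathsf{Reward}\le\epsilon\Big[\sum_t\phi_t(u_t)-F^*+2DN\big(\mathrm{Var}(u)+(u_1-3\bar\Lambda)^+\big)\Big]+1.$$

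*Proof.* Take $\tilde g$ from Fact 2.2. By (2.1),
$$f_t^*+\lambda_t\tilde g_t\le f_t+\lambda_tg_t.\tag{3.8}$$
Summing over $t$ and using Lemma 3.4 and Fact 2.1,
$$F^*-\mathsf{Reward}\le D\big(30\alpha Z+33\bar\Lambda/\alpha-4\bar\Lambda/\kappa\big)+\tfrac12.\tag{3.9}$$

Let $r_t=\phi_t(u_t)-f_t^*-u_t\tilde g_t\ge0$. Since $\phi_t(u_t)\ge f_t+u_tg_t$, inequality (3.8) implies (3.7) in every round. Write $G=\sum_t\phi_t(u_t)-F^*$ and $V=\mathrm{Var}(u)$. By Fact 2.1, $\sum_tr_t\le G+D(u_1+V)$. For the targets of Lemma 3.6 we therefore have
$$W\le\frac{G}{2D}+\frac{u_1+V}{2}+5V+\delta T,\qquad A\le\frac{2u_1}{\alpha^2}+2NV.$$
Lemma 3.5 gives
$$Z\le6G/D+11NV+(11u_1+18\bar\Lambda)/\alpha^2+12\delta T.$$
Substituting into (3.9), with $\alpha=\epsilon/180$ and $\kappa=\alpha/400$,
$$F^*-\mathsf{Reward}\le\epsilon G+2\epsilon DNV+\frac D\alpha\big(330u_1+573\bar\Lambda-1600\bar\Lambda\big)+1.$$
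The third term is at most $330D(u_1-3\bar\Lambda)/\alpha$, and $330/\alpha\le2\epsilon N$. ∎

*Proof of Theorem 3.1.* **Part 1.** The bound is trivial if $D/\epsilon>T$, so assume otherwise. A raise follows a deficit phase played at a price $\lambda\ge\Lambda$. Since $g_t\ge-1/\lambda$, inequality (3.2) forces $\Lambda\le T$ before each raise. There are thus $O(\kappa^{-1}\log(T/\delta))=O(\epsilon^{-1}\log T)$ raises, and Lemma 3.3 applies.

**Part 2.** Let $\Phi=\sum_t\phi_t$ and $\bar\lambda=3\bar\Lambda$, and let $b_t^\circ=(1+1/\bar\lambda)v_t$. All our prices are below $\bar\lambda$, so $\mathsf{Reward}\ge\sum_tf_t(b_t^\circ)$.

If $\sum_tg_t(b_t^\circ)\le0$, weak duality gives $\mathsf{Opt}\le\Phi(\bar\lambda)\le\sum_tf_t(b_t^\circ)$. The regret is then at most $0$.

Otherwise $b^\circ$ is strictly feasible, and the convex function $\Phi$ has a positive subgradient at $\bar\lambda$. Hence $\mathsf{Opt}=\Phi(u)$ for some $u\le\bar\lambda$. Proposition 3.7 with $u_t\equiv u$ gives $\mathsf{Regret}\le(1+\epsilon)(\mathsf{Opt}-F^*)+1$. Let $F^*\to\mathsf{Opt}_D$.

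**Part 3.** Bidding zero is strictly feasible for $\mathsf{Opt}_{D'}$. So there are multipliers $\zeta_I\ge0$, one for each window, such that
$$\mathsf{Opt}_{D'}=\sum_t\phi_t(u_t)+D'\sum_I\zeta_I,\qquad u_t=\sum_{I\ni t}\zeta_I.$$
Since $u_1+\mathrm{Var}(u)\le2\sum_I\zeta_I$, the bracket in Proposition 3.7 is at most $\mathsf{Opt}_{D'}-F^*$. Again let $F^*\to\mathsf{Opt}_D$. ∎

The proof needs only that $f_t\in[0,1]$ and $|g_t|\le1$, that some action has $g_t\ge0$, and that we can play a maximizer of $f_t+\lambda g_t$. The reward of such a maximizer is automatically nonincreasing in $\lambda$. Theorem 3.1 therefore holds for any online allocation problem with one constraint of this form, including budget pacing along an arbitrary spending schedule.

### 3.4 Optimality and Consequences

Both results below are proved in Appendix A.

**Theorem 3.8.** *Let $T$ be sufficiently large, $1\le D\le\sqrt T$, and $T^{-1/10}\le\epsilon\le1/20$. Consider a randomized online algorithm that may see each auction before bidding. Suppose that on every sequence of second-price auctions it has $\sum_tg_t\ge-B$ surely and expected regret at most $(1+\epsilon)R_D+D$. Then $B=\Omega(D\epsilon^{-1}\log T)$.*

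**Proposition 3.9.** *Let $q$ divide $T$.*

1. *If the input consists of blocks of length $q$, each a permutation of the same auctions, then $R_q=0$.*
2. *If the input is exchangeable and $D=\sqrt{6T\ln T}$, then $\mathbb E R_D\le1$.*
3. *If the input is i.i.d. and $D=2\sqrt{6q\ln T}$, then $\mathbb E R_D\le(T/q)\,\mathrm{gap}(q)+1$. Here $\mathrm{gap}(q)$ is the fluid value $q\inf_{u\ge0}\mathbb E\phi_1(u)$ minus the expected value of $\mathsf{Opt}$ on $q$ rounds.*

On i.i.d. or randomly ordered inputs, Algorithm 3.1 thus attains expected regret $O(1)$ with window violation $O(\sqrt T\log^{3/2}T)$. On i.i.d. inputs with bounded gap, it attains regret $O(T/q)$ with window violation $\tilde O(\sqrt q)$. The usual analysis of dual descent gives only $T/\sqrt q$ at that violation.

## 4 Bidding Under a Strict RoS Constraint on Arbitrary Inputs

The buffering idea of [FPW23] turns Theorem 3.1 into a guarantee under a strict constraint.

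> **Algorithm 4.1.** Let $B=O(D\epsilon^{-1}\log T)$ be the violation bound of Theorem 3.1. Bid $b_t=v_t$ until the cumulative RoS balance is at least $B$. Then run Algorithm 3.1, with its parameters for horizon $T$, on the remaining rounds.

**Theorem 4.1.** *Let $\tau$ be the length of the truthful stage. On every input, Algorithm 4.1 keeps the cumulative RoS balance nonnegative at all times, and*
$$\mathsf{Regret}\le(1+\epsilon)(R_D+\tau)+1.$$

*Proof.* Truthful bids have $g_t\ge0$, and the buffer covers any later violation.

For the regret, we repeat the proof of Theorem 3.1(2), with $\Phi$ and $b^\circ$ defined over all $T$ rounds. In the first case, $\mathsf{Opt}\le\sum_tf_t(b_t^\circ)\le\mathsf{Reward}+\tau$. In the second case, we apply Proposition 3.7 to the rounds after $\tau$. There the plan earns at least $F^*-\tau$, and $\sum_{t>\tau}\phi_t(u)\le\mathsf{Opt}$. Hence
$$(1+\epsilon)(F^*-\tau)\le\mathsf{Reward}+\epsilon\,\mathsf{Opt}+1.\qquad∎$$

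Some additional term is needed here. On i.i.d. inputs $\mathbb ER_D\le1$ for suitable $D$, yet a strict constraint can force linear regret [VS25].

## 5 Bidding Under Both Strict RoS and Strict Budget Constraints

We now add the budget and remove the need to choose $D$. In this section, $\mathsf{Opt}$ also requires $\sum_th_t^*\ge0$, and $\mathsf{Opt}_D$ also requires $\mathsf{Viol}(h^*)\le D$. We use a version of the surplus assumption of [FPW23] for individual sequences.

**Definition.** An input is *$(\beta,D)$-steady* if $\sum_{t\in I}g_t(v_t)\ge\beta|I|-D$ for every window $I$.

The algorithm uses the fact that some optimal dual solution puts a price on only one of the two constraints. We give one constraint to the controller of Section 3. We give the other to a much slower multiplicative update in the style of [FPW23]. When an observable measure of cost grows too large, we swap the two roles and double the scale.

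> **Algorithm 5.1.** Bidding under strict RoS and strict budget constraints.
>
> **Input:** $T$ and $\rho$. Set $L=\ln T$ and $\delta=T^{-3}$.
>
> **For** epochs $i=1,2,\dots$, with scale $d=2^i$:
>
> 1. Bid $b_t=v_t$ until the cumulative RoS balance is at least $dL^7$.
> 2. Start two fresh controllers and bid as in (2.1).
>    - The *fast* controller is that of Section 3, with $\Delta=4d$ and $\alpha=\kappa=1/L$.
>    - The *slow* controller computes signals as in line 3 of Algorithm 3.1, at scale $\Delta'=dL^3$. Its price is $\delta e^{m/L^2}$, where $m$ starts at $0$ and is updated by $m\leftarrow(m+z_t)^+$.
>    - For odd $i$, the fast controller reads $g_t$ and sets $\lambda_t$, and the slow one reads $h_t$ and sets $\mu_t$. For even $i$, the roles are swapped.
> 3. End the epoch once $\sum(\lambda_tg_t+\mu_th_t)>dL^7$, or just before a round whose prices would make $\mathrm{Var}(\lambda)+\mathrm{Var}(\mu)>L^7$. Both quantities are computed over stage 2 of the current epoch.
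>
> **Guard:** once less than $1$ unit of budget remains, bid $0$ in all later rounds. If $T$ is below an absolute constant, always bid $0$.

**Theorem 5.1.** *Algorithm 5.1 satisfies the RoS and budget constraints on every input. Fix $\beta\in(0,1]$. For every $D\ge1$ such that the input is $(\beta,D)$-steady,*
$$\mathsf{Regret}\le\big(1+O(1/\log T)\big)R_D+O(D\log^8T).$$
*The constants depend only on $\beta$ and $\rho$.*

The proof is in Appendix B. We have not optimized the power of the logarithm, and we do not know whether the dependence on $\beta$ and $\rho$ in the leading factor is necessary.

For i.i.d. inputs with $\mathbb E g_t(v_t)\ge\beta$, take $D=\Theta(\sqrt{T\log T})$. By the argument for Proposition 3.9(2), the input is steady with probability $1-O(1/T)$, and $\mathbb ER_D=O(1)$. Theorem 5.1 then gives the $\tilde O(\sqrt T)$ bound of [FPW23].

## Appendix A: Proofs for the Approximate RoS Constraint

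*Proof of Theorem 3.8.* Let $\eta=8\epsilon$, $\Gamma=T^{1/10}$, and $m=\lfloor\ln(\Gamma/2)/(2\eta^2)\rfloor$. Define a martingale starting at $\theta_0=1$. If $\theta_{k-1}<\Gamma$, let $\theta_k=(1\pm\eta)\theta_{k-1}$ with a fair random sign. Otherwise let $\theta_k=\theta_{k-1}$. For $k\le2m$,
$$0<\theta_k\le2\Gamma,\qquad\mathbb E\theta_k=1,\qquad\mathbb E\theta_k^2\le(1+\eta^2)^{2m}\le\Gamma/2.$$

The input has $m$ blocks. Block $i$ begins with $\lceil D\rceil$ free items of total value $D$, followed by batches $2i-1$ and $2i$. Batch $k$ has $M=\lceil3\Gamma D\rceil$ items, each of value $\theta_kD/M$ and price $(1+\theta_k)D/M\le1$. This uses $O(T^{4/5}\log T)$ rounds, and we pad the sequence with items of value zero.

Consider the plan that takes the free items and the more valuable batch of each block. Its balance stays in $[0,D]$, so it is feasible for both $\mathsf{Opt}$ and $\mathsf{Opt}_D$. Hence
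$$R_D\le\mathsf{Opt}-F^*\le D\sum_i\min(\theta_{2i-1},\theta_{2i}).$$
The right side has expectation at most $mD$. The assumed regret bound therefore implies
$$\mathbb E[F^*-\mathsf{Reward}]\le\epsilon mD+D.\tag{A.1}$$
On the other hand,
$$\mathbb E\max(\theta_{2i-1},\theta_{2i})=1+\frac\eta2\,\mathbb E\big[\theta_{2i-1}\mathbf 1\{\theta_{2i-1}<\Gamma\}\big]\ge1+\frac\eta2\Big(1-\frac{\mathbb E\theta_{2i-1}^2}{\Gamma}\Big)\ge1+2\epsilon.$$
So $\mathbb EF^*\ge2mD+2\epsilon mD$.

Let $\xi_k$ be the deficit that the algorithm incurs in batch $k$. It earns $\theta_k\xi_k$ from that batch, and $\sum_k\xi_k\le mD+B$. The variable $\xi_k$ depends only on $\theta_1,\dots,\theta_k$ and the algorithm's own randomness. The martingale property gives
$$\mathbb E\sum_k\theta_k\xi_k=\mathbb E\Big[\theta_{2m}\sum_k\xi_k\Big]\le mD+B.$$
Thus $\mathbb E\,\mathsf{Reward}\le2mD+B$. With (A.1), this yields $B\ge(\epsilon m-1)D=\Omega(D\epsilon^{-1}\log T)$. ∎

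*Proof of Proposition 3.9.* **Part 1.** Take a feasible plan and average it over the copies of each auction. The result has the same reward and is feasible on each block. The deficit on part of a block is at most the length of that part and at most the length of the rest, so it is at most $q/2$. A window consists of whole blocks and at most two such parts.

**Part 2.** Condition on the multiset of auctions, and fix a near-optimal feasible plan that depends only on that multiset. A window sum of $g^*$ is a sum of draws without replacement from a population in $[-1,1]$ with nonnegative mean. By Hoeffding's inequality [Hoe63], it is below $-D$ with probability at most $e^{-D^2/(2T)}=T^{-3}$. So $\mathsf{Viol}(g^*)\le D$ except with probability $1/T$. Since $R_D\le T$ always, the claim follows by letting the plan approach optimality.

**Part 3.** Use a near-optimal feasible plan on each block of length $q$ separately. Applying the argument of Part 2 inside the blocks shows that the concatenated plan has window violation at most $D$, except with probability $1/T$. This plan is feasible for $\mathsf{Opt}$, so $\mathbb ER_D\le\mathbb E[\mathsf{Opt}-F^*]+1$. Weak duality gives $\mathbb E\,\mathsf{Opt}\le T\inf_u\mathbb E\phi_1(u)$, which completes the proof. ∎

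## Appendix B: Proofs for Both RoS and Budget Constraints

### B.1 Feasibility and the Cost of the Epochs

Stage 2 is reached only if $dL^7\le T$, so there are $O(L)$ epochs. All prices used are at most $L^7+1$. The fast controller therefore makes $O(L^2)$ raises in an epoch, and Lemma 3.3 holds for it with $B=O(dL^2)$. The slow counter satisfies $m=O(L^3)$, so by (3.1) the slow constraint has window violation $O(dL^6)$.

These constants are absolute, so both violations are at most $dL^7$ for large $T$. The buffer from stage 1 then keeps the RoS balance nonnegative. The guard enforces the budget.

From now on, constants may depend on $\beta$ and $\rho$. We assume that $T$ is large and that $D\le\beta T/2$, since otherwise the regret bound is trivial. Fix a plan with both window violations at most $D$, and take $\tilde g$ and $\tilde h$ from Fact 2.2. We analyze the run without the guard on the realized input. It agrees with the actual run until the guard is triggered. Let $d_{\max}$ be its last scale. There are three sources of loss relative to the plan.

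- **Truthful rounds.** By steadiness, stage 1 of an epoch lasts $O(dL^7+D)$ rounds.
- **Controlled rounds.** By (2.1), $f_t^*-f_t\le\lambda_t(g_t-\tilde g_t)+\mu_t(h_t-\tilde h_t)$. By the stopping rule and Fact 2.1, the sum over stage 2 of an epoch is $O((d+D)L^7)$.
- **The guard.** The spending up to any round $t$ is at most $\rho t+O(d_{\max}L^7+DL)$. So the guard affects only the last $O(d_{\max}L^7+DL)$ rounds.

Summing over the epochs,
$$F^*-\mathsf{Reward}\le O(d_{\max}L^7+DL^8).\tag{B.1}$$

### B.2 Bounding the Last Scale

Let $\phi_t(\lambda,\mu)=\sup_b\{f_t(b)+\lambda g_t(b)+\mu h_t(b)\}$ and $\Phi=\sum_t\phi_t$. Bidding $v_t$ with probability $\rho/2$ and $0$ otherwise is strictly feasible. Hence $\mathsf{Opt}=\min_{\lambda,\mu\ge0}\Phi$.

The identity
$$f_t+\lambda g_t+\mu h_t=(1+\lambda)g_t+(\mu-1)h_t+\rho$$
shows that $\Phi$ is affine along rays from $(-1,1)$. So some minimizer $(\lambda^*,\mu^*)$ equals $(u,0)$, the *RoS case*, or $(0,u)$, the *budget case*. In both cases $u=O(1)$, because $\mathsf{Opt}\le T$, $\Phi(u,0)\ge u\beta T/2$, and $\Phi(0,u)\ge u\rho T$.

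Let $o_t=g_t^*-\tilde g_t$ in the RoS case and $o_t=h_t^*-\tilde h_t$ in the budget case. Define
$$\ell_t=\phi_t(\lambda^*,\mu^*)-(f_t^*+\lambda^*g_t^*+\mu^*h_t^*),\qquad r_t=\ell_t+uo_t,\qquad\mathcal R=\sum_{t=1}^Tr_t.$$
All of these are nonnegative, and
$$\mathcal R\le\mathsf{Opt}-F^*+uD.\tag{B.2}$$
Write $\dot g_t=g_t-g_t^*$ and $\dot h_t=h_t-h_t^*$. In every controlled round, (2.1) and the definition of $\phi_t$ give
$$(1+\lambda_t)\dot g_t+(\mu_t-1)\dot h_t\ge0,\tag{B.3}$$
$$(1+\lambda^*)\dot g_t+(\mu^*-1)\dot h_t\le\ell_t.\tag{B.4}$$

Call an epoch *matched* if $d\ge D/\beta$ and its fast controller handles RoS in the RoS case, or the budget in the budget case.

**Lemma B.1.** *The stopping rule can end a matched epoch only if $\mathcal R=\Omega(dL^8)$.*

*Proof.* We work inside stage 2 of the epoch. The symbols $Z,W,\bar\Lambda,N$, and $B=O(dL^2)$ refer to the fast controller. Let $\nu_t$ be the slow price. Let $S$ be the sum of the slow prices over the slow phases that end with a deficit signal.

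**Step 1: all prices are $O(1)$.** If $\mu_t\ge1$, we bid at most $v_t$, so $g_t\ge0$. If $\mu_t<1$, comparing our bid with $v_t$ in (2.1) gives $g_t\ge g_t(v_t)-1/(1+\lambda_t)$.

Consider a phase of the RoS controller with $\lambda\ge2/\beta$. By steadiness, a run of $k$ consecutive rounds in it with $\mu_t<1$ adds at least $\beta k/2-D$ to the RoS balance. A maximal such run that touches neither end of the phase contains a complete phase of the budget controller. By (3.2) it has $k\ge3d$, so its contribution is nonnegative. The total over the phase is therefore at least $-2D>-3d$, and the phase cannot end with a deficit signal.

Thus the slow price, or the scale $\Lambda$ if the RoS controller is fast, increases only while it is below $2/\beta$. By Lemma 3.2, $\lambda_t=O(1)$ in either role. Since $p_t\le b_t\le(1+\lambda_t)/\mu_t$, budget deficits are impossible once $\mu_t$ exceeds a constant. Hence $\mu_t=O(1)$ and $\bar\Lambda=O(1)$ as well.

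**Step 2: the cost of the slow controller.** A deficit signal at price $\nu$ raises the slow price by at most $2\nu/L^2$. Its total movement is therefore at most $4S/L^2$.

Each surplus signal at a counter value $m\ge1$ can be paired with a distinct earlier deficit signal at $m-1$. So the slow signals satisfy $-\sum z_t\nu_t\le2S/L^2+\delta T$. By (3.1) and Fact 2.1, the slow controller contributes at most $O(dLS+1)$ to $\sum(\lambda_tg_t+\mu_th_t)$.

**Step 3: the fast controller tracks a moving target.** Define
$$\begin{aligned}
\sigma_t&=1-\mu_t,&u_t&=\sigma_t(1+u)-1&&\text{in the RoS case},\\
\sigma_t&=1+\lambda_t,&u_t&=\sigma_t(u-1)+1&&\text{in the budget case}.
\end{aligned}$$
In both cases $u_t\le\sigma_tu$, $|u_t|=O(1)$, and the sequence $(u_t)$ has variation $O(S/L^2)$.

Suppose $\sigma_t\ge0$. Multiply (B.4) by $\sigma_t$ and subtract (B.3). This gives $(u_t-\lambda_t)\dot g_t\le\sigma_t\ell_t$ in the RoS case, and $(u_t-\mu_t)\dot h_t\le\sigma_t\ell_t$ in the budget case. Since $u_to_t\le\sigma_tuo_t$, hypothesis (3.7) holds for the fast controller with right side $\sigma_tr_t=O(r_t)$.

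We have $\sigma_t<0$ only in the RoS case with $\mu_t>1$, and then $u_t<0$ and $g_t\ge0$. A fast phase consisting entirely of such rounds ends with a surplus signal and has target $0$. It contributes nothing to $W$. A fast phase with rounds of both kinds contains a crossing of level $1$ by $\mu_t$. There are $O(S)$ crossings, and each such phase contributes $O(1)$ to $W$.

We apply Lemma 3.6, with $d$ in place of $D$, to all the other phases. This gives $W=O(\mathcal R/d+S+1)$. Since $N=O(L^3)$, Lemma 3.5 yields
$$Z=O(\mathcal R/d+LS+L^2).\tag{B.5}$$

**Step 4: slow deficits are charged to the plan.** Let $I$ be a slow deficit phase with price $\nu$, and let $V_I$ be the variation of the fast price on $I$. We claim that
$$\nu\Delta'=O\Big(\sum_Ir_t+BV_I\Big).\tag{B.6}$$
This follows from Step 1 if $BV_I\ge\Delta'/16$, so assume otherwise. Note that $D\le B=O(\Delta'/L)$.

We first show that we outspend the plan on $I$:
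$$-\sum_I\dot h_t\ge\Delta'/4.\tag{B.7}$$
In the RoS case the slow controller reads $h_t$, so (B.7) follows from (3.2). In the budget case, (3.2) gives $-\sum_I\dot g_t\ge\Delta'/2$. Lemma 3.3 and Fact 2.1 give
$$\sum_I\mu_t\dot h_t\le\sum_I\mu_t(h_t-\tilde h_t)\le(B+D)(V_I+O(1))+1\le\Delta'/4,$$
where the term $1$ covers the discards, which occur at price $\delta$. As $\lambda_t$ is constant on $I$, summing (B.3) gives (B.7).

Let $\pi_t=(\lambda_t+\mu_t)/(1+\lambda_t)$, and define $\pi^*$ in the same way from $(\lambda^*,\mu^*)$. Divide (B.3) by $1+\lambda_t$ and (B.4) by $1+\lambda^*$, and subtract. This gives $(\pi_t-\pi^*)(-\dot h_t)\le\ell_t$. Summing over the rounds of $I$ with $\dot h_t<0$ and using (B.7),
$$\big(\min_I\pi_t-\pi^*\big)\Delta'\le4\sum_Ir_t.\tag{B.8}$$

We also have
$$\pi^*\Delta'\le8\sum_Ir_t.\tag{B.9}$$
In the budget case, $-\sum_I\dot h_t\le\sum_Io_t+D+B$. So $\sum_Io_t\ge\Delta'/8$ by (B.7), and we multiply by $\pi^*=u$. In the RoS case, (B.4) gives
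$$-\sum_I\dot h_t\le\sum_I\ell_t+(1+u)\Big(\sum_Io_t+D+B\Big).$$
So $\sum_I\ell_t+(1+u)\sum_Io_t\ge\Delta'/8$, and we multiply by $\pi^*=u/(1+u)$.

Finally, $\nu\le(1+\lambda_t)\pi_t=O(\pi_t)$ for every $t\in I$. Adding (B.8) and (B.9) proves (B.6).

**Step 5: combining the bounds.** By Lemma 3.4, the fast price moves by $O(Z/L+1)$ in total. Summing (B.6) over the slow deficit phases and using (B.5),
$$dL^3S=O\big(\mathcal R+dLZ+dL^2\big)=O\big(L\mathcal R+dL^2S+dL^3\big).$$
For large $L$ this gives $S=O(\mathcal R/(dL^2)+1)$, and then (B.5) gives $Z=O(\mathcal R/d+L^2)$.

By Lemma 3.4 and Step 2, both $\sum(\lambda_tg_t+\mu_th_t)$ and $d$ times the total movement of the two prices are at most $O(\mathcal R/L+dL)$. The stopping rule requires one of them to exceed $dL^7$, so $\mathcal R=\Omega(dL^8)$. ∎

*Proof of Theorem 5.1.* Feasibility was shown in Section B.1. Of any two consecutive epochs with $d\ge D/\beta$, one is matched. Lemma B.1 therefore gives $d_{\max}=O(D+\mathcal R/L^8)$. By (B.1) and (B.2),
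$$\mathsf{Regret}\le(\mathsf{Opt}-F^*)+O\big((\mathsf{Opt}-F^*)^+/L+DL^8\big).$$
Letting $F^*\to\mathsf{Opt}_D$ completes the proof. ∎
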